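# Identification in the Limit of Categorial Grammars: Unbounded Ambiguity and Exact Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa (1993) proved that the classical categorial grammars with at most $k$ types per symbol are identifiable in the limit from positive data. We strengthen this theorem in two ways. First, the number of types need not be bounded. It suffices to bound the number of optional dependencies that leave any one type, and the depth $d$ to which such dependencies are nested. These classes are identifiable with ordinal mind change bound $\omega^{\omega^d}$, which is optimal over two or more symbols. Already for $d=1$, they are not covered by Shinohara's theorem on grammars with a bounded number of rules. Second, the $k$-valued grammars over $\Sigma$, where $|\Sigma|\ge2$, are identifiable with mind change bound $\omega^{(k-1)|\Sigma|+1}\cdot(|\Sigma|-1)$, which is optimal when $|\Sigma|\ge4$.

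*Keywords and Phrases:* categorial grammar, finite elasticity, identification in the limit, learnability, ordinal mind change complexity.

## 1 Introduction

A learner of a language sees sentences, and is never told that the sample is complete. In Gold's (1967) model, the learner answers each sentence with a grammar, and succeeds if the answers settle on a correct one. No learner succeeds on all context-free languages. One therefore asks how weak a constraint on grammars is enough for success, and how much revision the learner must be prepared for.

Kanazawa (1993, 1996, 1998) showed that, for classical categorial grammars, a bound $k$ on the number of types of each symbol is enough. He also showed that this follows from the theorem of Shinohara (1990) that the context-sensitive grammars with at most $n$ rules are identifiable, for each $n$. Later work has studied the computational cost of Kanazawa's classes (Costa Florêncio and Fernau 2012), other combination rules (Moreau 2005), and ambiguous lexicons learned from structured examples (Besombes and Marion 2008).

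Both Kanazawa's and Shinohara's theorems limit the number of alternatives in the whole grammar. We show that it is enough to limit them at each type and along each path of dependencies. The data are still plain strings. Neither of the two limits can be dropped (Section 5.1), and the new theorem cannot be reduced to Shinohara's (Appendix). Shinohara and Arimura (2000) escaped a bound on the number of rules in a different way, for unions of regular patterns with short constant segments.

The amount of revision is measured by the ordinal counters of Freivalds and Smith (1993). Jain and Sharma (1997) obtained the bound $\omega^n$ for unions of $n$ pattern languages, and similar results for Shinohara's length-bounded elementary formal systems. De Brecht and Yamamoto (2006) found complexities above $\omega^\omega$ for the classes of Shinohara and Arimura. Kanazawa states no such bound, but applying the counting method of Jain and Sharma to his proof leads to the exponent $k|\Sigma|$. We lower the exponent to $(k-1)|\Sigma|+1$ and, for $|\Sigma|\ge4$, determine the ordinal exactly. For rigid grammars ($k=1$) this replaces $\omega^{|\Sigma|}$ by $\omega\cdot(|\Sigma|-1)$. The closest earlier result is Seginer's (2002) analysis of rigid grammars over two letters, in which two strings leave finitely many candidates.

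Our algorithm keeps a finite set of candidates and compares them on longer and longer strings. This plan is Kanazawa's. Linear relations among occurrence counts go back to van Benthem's (1986) count invariant, and Yokomori (1991) used such relations to learn very simple grammars. The new ingredients are the two rank functions of Sections 4.1 and 4.2 and the matching constructions of Sections 4.3 and 4.4.

## 2 Preliminaries

### 2.1 Identification in the Limit

Fix a finite alphabet $\Sigma$. Languages are subsets of $\Sigma^+$. A *text* for $L$ is an infinite sequence whose range is $L$. We use $\sigma,\tau$ for finite sequences of strings, and write $\sigma s$ for $\sigma$ extended by the string $s$. The sign $\subset$ denotes proper inclusion.

A *learner* is a partial function $\varphi$ from non-empty finite sequences to grammars. It *identifies* a class $\mathcal G$ if, for every $G\in\mathcal G$ and every text for $\mathrm L(G)$, its values on the initial segments are eventually one fixed $G'\in\mathcal G$ with $\mathrm L(G')=\mathrm L(G)$.

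A *counter* for $\varphi$ is a function $\kappa$ from non-empty finite sequences to ordinals with the following property. If $\tau$ extends $\sigma$ and is drawn from a language of the class, then $\kappa(\tau)\le\kappa(\sigma)$, and the inequality is strict when $\varphi(\sigma)$ and $\varphi(\tau)$ are defined and different.

We say that $\mathcal G$ is *identifiable with mind change bound* $\alpha$ if it is identified by a computable learner that has a computable counter with values $\le\alpha$. We call the bound *optimal* if no learner for $\mathcal G$ has a counter bounded by a smaller ordinal, even when neither is required to be computable.

The ordinals in our bounds are below $\varepsilon_0$ and are represented in Cantor normal form. The natural sum $\oplus$ adds normal forms coefficientwise. It is strictly increasing in each argument, and the ordinals below $\omega^\beta$ are closed under it.

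The next lemma is standard (cf. Luo and Schulte 2006).

**Lemma 1** *Let $\alpha$ be a limit ordinal. Suppose that $\mathcal G$ generates non-empty languages $L_\gamma$ $(\gamma<\alpha)$ such that $L_\gamma\subset L_\delta$ whenever $\delta<\gamma$. Then no learner for $\mathcal G$ has a counter bounded by an ordinal less than $\alpha$.*

PROOF. We show by induction on $\gamma$ that $\kappa(\sigma)\ge\gamma$ whenever $\sigma$ is drawn from $L_\gamma$ and $\varphi(\sigma)$ generates $L_\gamma$. Given $\delta<\gamma$, extend $\sigma$ to a text for $L_\delta$. At some longer segment $\tau$ the learner outputs a grammar for $L_\delta$, so $\kappa(\sigma)>\kappa(\tau)\ge\delta$. This completes the induction. Such a $\sigma$ exists for every $\gamma<\alpha$. ■

### 2.2 Classical Categorial Grammars

*Types* are built with $/$ and $\backslash$ from the distinguished type $t$ and variables $x_1,x_2,\dots$. A *grammar* $G$ is a finite set of *entries* $a\mapsto A$, where $a\in\Sigma$ and $A$ is a type. Grammars that differ by a renaming of variables are *variants*. The class $\mathcal C_k$ consists of the grammars with at most $k$ entries for each symbol.

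A *derivation* is a finite binary tree labeled by types. Each leaf carries an entry $a\mapsto A$ and has label $A$. An internal node labeled $B$ has daughters labeled $B/A,\ A$ or $A,\ A\backslash B$, in that order. The daughter labeled $A$ is the *argument*, and the other is the *functor*. Let $[X]$ be the set of yields of derivations with root $X$. A *parse* is a derivation with root $t$, and $\mathrm L(G)=[t]$.

For a sequence of types $\Gamma=Y_1\cdots Y_n$, put
$$X/\Gamma=(\cdots(X/Y_n)/\cdots)/Y_1,\qquad \Gamma\backslash X=Y_n\backslash(\cdots\backslash(Y_1\backslash X)\cdots),\qquad[\Gamma]=[Y_1]\cdots[Y_n].$$
The *head subtypes* of a type are those obtained by successively removing zero or more outermost arguments. Following functors down from the root of a derivation of $X$, one reaches an entry whose type has $X$ as a head subtype.

A type is *live* if it occurs in a parse. Let $U(G)$ be the set of live types, and let $\|G\|=|U(G)|$. As in Kanazawa (1993), $G$ is *adequate* if all subtypes of the types in its entries are live.

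The *rules* of $G$ are
$$A\to a\ \ (\text{for entries } a\mapsto A),\qquad B\to B/A\ \ A,\qquad B\to A\ \ A\backslash B,$$
where all the types displayed are live. The parses of $G$ are the derivation trees of this context-free grammar, and every rule is used in some parse.

**Definition** The *dependency graph* of $G$ has vertex set $U(G)$. It has an edge from $X$ to $Y$ if $Y$ occurs on the right of a rule for $X$. The edge is *optional* if some parse has a node labeled $X$ and no node labeled $Y$.

Let $\mathrm{out}_G(X)$ be the number of optional edges leaving $X$. Let $\mathrm{dep}_G(X)$ be the largest number of optional edges on a simple path from $t$ to $X$. The maxima of these two functions are the *width* and the *depth* of $G$ (both are $0$ if no type is live). The class $\mathcal D_{m,d}$ consists of the grammars of width $\le m$ and depth $\le d$.

These notions are computable. In particular, the edge from $X$ to $Y$ is optional just in case $X$ remains a useful nonterminal after $Y$ is deleted. A type with only one rule has no outgoing optional edge.

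**Proposition 2** $\mathcal C_k\subseteq\mathcal D_{2k|\Sigma|,\,k|\Sigma|-1}$.

PROOF. Let $G\in\mathcal C_k$ have a parse. A binary rule is determined by its functor, which is a live type other than $t$. So there are at most $k|\Sigma|+\|G\|-1$ rules. Every live type has at least one. Hence no type has more than $k|\Sigma|$ rules, and at most $k|\Sigma|-1$ types have more than one. ■

In the other direction, width and depth put no bound on ambiguity. Let $p,p'$ be variables other than $x_1,\dots,x_n$, and let $\Gamma_1,\dots,\Gamma_n$ be any sequences over $\{p,p'\}$. The grammar
$$a\mapsto p,\quad b\mapsto p',\quad a\mapsto t/(p\,x_1\cdots x_n),\quad a\mapsto x_i,\quad a\mapsto x_i/(\Gamma_i\,p)\quad(1\le i\le n)$$
belongs to $\mathcal D_{1,1}$ and gives $2n+2$ types to $a$.

**Theorem 1 (Main Theorem)**

(a) *For all $m\ge1$ and $d\ge0$, the class $\mathcal D_{m,d}$ is identifiable in the limit from positive data, with mind change bound $\omega^{\omega^d}$. The bound is optimal if $|\Sigma|\ge2$.*

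(b) *For all $k\ge1$ and $|\Sigma|\ge2$, the class $\mathcal C_k$ is identifiable in the limit from positive data, with mind change bound*
$$\omega^{(k-1)|\Sigma|+1}\cdot(|\Sigma|-1).$$
*The bound is optimal if $|\Sigma|\ge4$.*

## 3 The Learning Algorithm

### 3.1 Restrictions of a Grammar

Call $V\subseteq U(G)$ *closed* if it is the set of labels occurring in some set of parses, possibly the empty set. For closed $V$, define $g$ on $V$ recursively:

- $g(t)=t$;
- $g(B/A)=g(B)/g(A)$ and $g(A\backslash B)=g(A)\backslash g(B)$, provided that $A,B\in V$;
- every other member of $V$ is sent to a variable of its own.

The *restriction* $G|V$ has the entries $a\mapsto g(A)$ such that $a\mapsto A$ is in $G$ and $A\in V$.

**Lemma 3** *The map $g$ is injective, and carries the parses of $G$ with labels in $V$ bijectively onto the parses of $G|V$. The grammar $G|V$ is adequate, and $U(G|V)=g[V]$. If $V\subseteq V'$ are closed, then $G|V$ is a variant of the restriction of $G|V'$ to the image of $V$.*

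PROOF. Injectivity follows by induction on types. Consequently, for $A,B,C\in V$, we have $g(C)=g(B)/g(A)$ if and only if $C=B/A$, and likewise for $\backslash$. The set $g[V]$ is closed under subtypes, so it contains all labels of derivations of $G|V$. This gives the bijection of parses. Since $V$ is closed, all of $g[V]$ is live.

For the last assertion, the definition of $g$ uses only the identity of $t$ and the relations $C=B/A$ and $C=A\backslash B$ among members of $V$. We have just seen that passing to $G|V'$ changes none of these. ■

We shall identify $V$ with $g[V]$. Thus the entries, parses, edges and optional edges of $G|V$ are among those of $G$. In particular $\mathrm L(G|V)\subseteq\mathrm L(G)$, and both $\mathcal C_k$ and $\mathcal D_{m,d}$ are closed under restrictions.

**Definition** For adequate $G$, write $F\prec G$ if $F$ is a variant of $G|V$ for some closed $V\ne U(G)$. Call $G$ *normal* if it is adequate and its variables are among $x_1,\dots,x_{\|G\|}$.

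The relation $\prec$ is decidable. Every adequate grammar has a normal variant. For each $n$, the normal grammars with $\|G\|\le n$ form a finite set that can be listed effectively.

### 3.2 The Algorithm

Let $\mathcal G$ be a non-empty decidable class, closed under restrictions and variants. A *rank* for $\mathcal G$ is a computable ordinal-valued function $r$ on its adequate members such that $F\prec G$ implies $r(F)>r(G)$. Throughout the rest of this section, assume that $\mathcal G$ has a rank $r$.

**Definition** Let $\mathrm{Ext}(F,s)$ be the set of normal $G\in\mathcal G$ with $F\prec G$, $s\in\mathrm L(G)$ and $\|G\|\le\|F\|+2|s|$. Define finite sets of candidates by
$$\psi(\langle\rangle)=\{\emptyset\},\qquad
\psi(\sigma s)=\{F\in\psi(\sigma)\mid s\in\mathrm L(F)\}\ \cup\bigcup_{F\in\psi(\sigma),\ s\notin\mathrm L(F)}\mathrm{Ext}(F,s).$$
We say that $s$ *refutes* $F$ if $s\notin\mathrm L(F)$.

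Fix effective enumerations of $\Sigma^+$ and of the grammars. The *$n$-signature* of $F$ is the vector of zeros and ones recording which of the first $n$ strings belong to $\mathrm L(F)$.

**Definition** Let $\sigma$ have length $n$. Let $\varphi(\sigma)$ be the first of those members of $\psi(\sigma)$ whose $n$-signature is lexicographically least, or $\emptyset$ if $\psi(\sigma)$ is empty. Let $e(\sigma)$ be the number of pairs of distinct members of $\psi(\sigma)$ with equal $n$-signatures. Put
$$\mu(\sigma)=\bigoplus_{F\in\psi(\sigma)}\omega^{r(F)},\qquad\kappa(\sigma)=\mu(\sigma)+e(\sigma).$$

All these functions are computable.

### 3.3 Properties of the Algorithm

**Lemma 4** *Every member of $\psi(\sigma)$ generates all strings in $\sigma$. If $G\in\mathcal G$ generates all strings in $\sigma$, then $\psi(\sigma)$ contains a variant of a restriction of $G$.*

PROOF. Both claims are proved by induction on $\sigma$. The first holds because $F\prec G$ implies $\mathrm L(F)\subseteq\mathrm L(G)$.

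For the second, start with $G|\emptyset=\emptyset$. Suppose that $F\in\psi(\sigma)$ is a variant of $G|V$, and let $s\in\mathrm L(G)$. If $s$ does not refute $F$, then $F$ is retained. Otherwise add to $V$ the labels of a parse of $s$ by $G$, obtaining a closed set $V'$. By Lemma 3, $V'\ne V$. The parse has $2|s|-1$ nodes, so a normal variant of $G|V'$ lies in $\mathrm{Ext}(F,s)$. ■

**Lemma 5 (Convergence Lemma)** *The learner $\varphi$ identifies $\mathcal G$, and $\kappa$ is a counter for it. If $\beta>0$ and every adequate member of $\mathcal G$ that generates all strings in $\sigma$ has rank $<\beta$, then $\kappa(\sigma)<\omega^\beta$.*

PROOF. The last claim follows from Lemma 4 and the definition of $\kappa$. To see that $\kappa$ is a counter, consider the step from $\sigma$ to $\sigma s$.

CASE 1. No candidate is refuted. Then $\psi$ and $\mu$ are unchanged, and $e$ does not increase. If the output changes, the old and new outputs had equal signatures and now have different ones. In that event $e$ decreases.

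CASE 2. The largest rank of a refuted candidate is $\rho>0$. Every new candidate has rank $<\rho$. So the coefficient of $\omega^\rho$ in $\mu$ decreases, and the higher coefficients are unchanged. Thus $\kappa$ decreases, whatever happens to the integer $e$.

CASE 3. Some candidates are refuted, and all of them have rank $0$. Their sets $\mathrm{Ext}$ are empty. So $\mu$ decreases, $e$ does not increase, and $\kappa$ decreases.

Now take a text for $\mathrm L(G)$, where $G\in\mathcal G$. Since $\mu$ decreases in Cases 2 and 3, these cases occur finitely often, and $\psi$ converges to a finite set. By Lemma 4, all its members generate supersets of $\mathrm L(G)$, and at least one generates exactly $\mathrm L(G)$. For large $n$, every member that generates a proper superset has a greater $n$-signature than $G$. Hence $\varphi$ converges to the first member that generates $\mathrm L(G)$. ■

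## 4 Proof of the Main Theorem

### 4.1 The Upper Bound for $\mathcal D_{m,d}$

Let $G\in\mathcal D_{m,d}$ be adequate and non-empty. On each live type $X$ with $\mathrm{dep}_G(X)<d$, place $m-\mathrm{out}_G(X)$ *tokens*, each of value $\omega^{d-1-\mathrm{dep}_G(X)}$. Let $r(G)$ be the natural sum of the values of all tokens. Then $r(G)<\omega^d$. Put $r(\emptyset)=\omega^d$.

**Lemma 6 (Key Lemma)** *The function $r$ is a rank for $\mathcal D_{m,d}$.*

PROOF. Let $G$ be adequate and let $F=G|V$, where $V\neq U(G)$. We may assume that $V\ne\emptyset$, so that $t\in V$. For $X\in V$ we have
$$\mathrm{out}_F(X)\le\mathrm{out}_G(X),\qquad\mathrm{dep}_F(X)\le\mathrm{dep}_G(X).\tag{1}$$

Call $X\in V$ an *exit* if $G$ has an edge from $X$ to a type outside $V$. Such an edge is optional, because $X$ occurs in a parse with all labels in $V$. So the first inequality in (1) is strict at an exit. Exits exist, since every live type is reachable from $t$. Choose an exit $X_0$ for which $h=\mathrm{dep}_F(X_0)$ is least.

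Let $Y\in U(G)-V$, and take a simple path from $t$ to $Y$. Its last vertex $X$ in $V$ is an exit. Replace the part up to $X$ by a simple path of $F$ with $\mathrm{dep}_F(X)$ optional edges. The resulting path is still simple, and its edge out of $X$ is optional. Therefore
$$d\ge\mathrm{dep}_G(Y)\ge h+1.\tag{2}$$

By (1), the tokens of $G$ on $V$ can be matched injectively with tokens of $F$ that lie on the same types and have at least the same values. Since $h<d$ and $\mathrm{out}_F(X_0)<\mathrm{out}_G(X_0)\le m$, some token of $F$ on $X_0$ is left unmatched. Its value is $\omega^{d-1-h}$. By (2), the tokens of $G$ outside $V$ have natural sum less than this. Hence $r(G)<r(F)$. ■

Lemma 5, with $\beta=\omega^d$, now gives the first assertion of Theorem 1(a).

### 4.2 The Upper Bound for $\mathcal C_k$

Put $M=(k-1)|\Sigma|$. Associate with a parse of $G$ the vector in $\mathbb Q^G$ that counts the uses of each entry. Let $Z(G)$ be the linear span of these vectors. Let $S(G)\subseteq\mathbb Q^\Sigma$ be the span of the letter-count vectors of the strings in $\mathrm L(G)$.

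Both spaces are computable. Indeed, the letter-count vectors of a context-free language form an effectively given semilinear set (Parikh 1966), and its span is generated by its constants and periods. For $Z(G)$, regard the entries as the letters.

**Lemma 7** *For each rule of $G$, there is a linear form on $\mathbb Q^G$ that maps the vector of any parse to the number of uses of the rule in that parse.*

PROOF. This is clear for rules $A\to a$. A binary rule with functor $C$ is used $f_C$ times, where $f_C$ is the number of functor nodes labeled $C$. Let $n_C$ be the number of leaves labeled $C$. Count the nodes labeled $C$ first by how they are formed and then by how they are used. Since $C\ne t$,
$$n_C+\sum_A\bigl(f_{C/A}+f_{A\backslash C}\bigr)=f_C+\sum_B\bigl(f_{B/C}+f_{C\backslash B}\bigr).$$
Only live types contribute, and those in the sums are larger than $C$. Downward induction on the size of $C$ proves the claim. ■

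**Lemma 8** *Let $G\in\mathcal C_k$ be adequate.*

(i) $\dim S(G)\le\dim Z(G)\le\dim S(G)+M$.

(ii) *If $F\prec G$, then $\dim Z(F)<\dim Z(G)$.*

(iii) *If $\mathrm L(G)$ contains two distinct strings, then $\dim Z(G)\ge2$.*

PROOF. (i) The linear map that sends each entry to its symbol maps $Z(G)$ onto $S(G)$. Each symbol contributes at most $k-1$ to the dimension of its kernel.

(ii) Let $F=G|V$, so that $Z(F)\subseteq Z(G)$. Take a rule for a live type outside $V$. Its linear form vanishes on $Z(F)$ but not on $Z(G)$.

(iii) Some type has two rules, since otherwise there is only one parse. For each live type, choose the top rule of a smallest derivation with that root. Expanding $t$ by chosen rules alone terminates, because the size of a smallest derivation decreases from mother to daughter. The resulting parse omits some rule, which another parse uses. The vector of the first parse is non-zero, and by Lemma 7 the vector of the second is not a multiple of it. ■

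For $2\le\delta\le|\Sigma|$, let
$$\mathcal G_\delta=\{G\in\mathcal C_k\mid\dim S(G)\le\delta\},\qquad r_\delta(G)=M+\delta-\dim Z(G).$$
The class $\mathcal G_\delta$ is decidable and closed under restrictions and variants. By Lemma 8(i) and (ii), $r_\delta$ is non-negative and is a rank for it. Let $\varphi_\delta$ and $\kappa_\delta$ be the corresponding learner and counter. The learner for $\mathcal C_k$ has two stages.

*Stage 1.* All strings seen so far equal one string $s$. Output the first normal $G\in\mathcal C_k$ with $\|G\|\le2|s|$ and $\mathrm L(G)=\{s\}$, or $\emptyset$ if there is none. This is effective, since equality with a given finite language is decidable for context-free grammars. Set the counter to $\omega^{M+1}\cdot(|\Sigma|-1)$.

*Stage 2.* The sequence $\sigma$ contains two distinct strings. Let $\delta$ be the larger of $2$ and the dimension spanned by the letter-count vectors of its strings. Output $\varphi_\delta(\sigma)$, and set the counter to
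$$\omega^{M+1}\cdot(|\Sigma|-\delta)+\kappa_\delta(\sigma).$$

In Stage 2, Lemma 8(i) and (iii) show that every adequate $G\in\mathcal G_\delta$ generating the strings in $\sigma$ has $\dim Z(G)\ge\delta$, and so has rank at most $M$. By Lemma 5, $\kappa_\delta(\sigma)<\omega^{M+1}$. The counter therefore decreases on entering Stage 2 and whenever $\delta$ increases. While $\delta$ is constant, it is a counter by Lemma 5.

If the target language is $\{s\}$, restricting a target grammar to the labels of one parse shows that Stage 1 finds a correct grammar. Otherwise $\delta$ converges to $\max(2,\dim S(G))$, where $G$ is the target. Then $G\in\mathcal G_\delta$, and $\varphi_\delta$ converges correctly. This proves the first assertion of Theorem 1(b).

### 4.3 The Lower Bound for $\mathcal D_{m,d}$

Let $a,b\in\Sigma$ be distinct. Put $I=\{a,b\}^*$ and $W=Ia$.

**Definition** A *$0$-pattern* is a non-empty product of factors $a$, $b$ and $W$. A *$(d+1)$-pattern* may also have factors $(a\cup aE)$, where $E$ is a $d$-pattern whose last factor is $a$ or $W$. We use the same letter for a pattern and its language.

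**Lemma 9** *If $E$ is a $d$-pattern, then $aab\{a,b\}EW$ is generated by a grammar in $\mathcal D_{1,d}$.*

PROOF. Begin with the entries
$$a\mapsto p,\quad b\mapsto p',\quad a\mapsto z,\quad a\mapsto z/z,\quad b\mapsto z/z.$$
Represent the factors $a,b,W$ by $p,p',z$. Represent each occurrence $f$ of a factor $(a\cup aE')$, at any level of nesting, by a new variable $x_f$. Write $\widehat{E'}$ for the sequence of types representing the factors of $E'$, and add the entries $a\mapsto x_f$ and $a\mapsto x_f/\widehat{E'}$. Finally add
$$a\mapsto t/\bigl(p\ p'\ (z/z)\ \widehat E\ z\bigr).$$
By induction on the nesting, this grammar generates the required language.

The types $p,p',z,z/z$ occur in every parse, so no edge into them is optional, and their edges lead only among themselves. The only other types with more than one rule are the $x_f$. One of the two edges leaving $x_f$ goes to $p$ or $z$, so the width is at most $1$. Successive variables $x_f$ on a path belong to strictly nested factors, so the depth is at most $d$. ■

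The next lemma lets one level of nesting imitate a union of any size. For $d$-patterns $P_1,\dots,P_N$, define the $(d+1)$-pattern
$$\langle P_1,\dots,P_N\rangle=\Bigl(\prod_{i=1}^N\bigl(a\cup a^{N-i+1}P_iWa^{i-1}\bigr)\Bigr)\,bb.$$

**Lemma 10** $\langle P_1,\dots,P_N\rangle=\{a^Nbb\}\ \cup\ a^N(P_1\cup\dots\cup P_N)\,I\,a^Nbb$.

PROOF. Choosing $a$ in all factors gives $a^Nbb$. Choosing the long alternative in factor $i$ alone gives $a^NP_iIa^Nbb$. If several long alternatives are chosen, the first, say in factor $i$, makes the string begin with a member of $a^NP_i$. The last makes the remainder end in $a^Nbb$. ■

Call two strings *incomparable* if neither is a prefix of the other.

**Lemma 11** *For every $d$, there are $d$-patterns $E_\gamma$ and strings $w_\gamma\in I$, for $\gamma<\omega^{\omega^d}$, such that*

(i) *$w_\gamma$ is incomparable with every member of $E_\gamma$;*

(ii) *$E_\gamma\cup\{w_\gamma\}\subseteq E_\delta I$ whenever $\delta<\gamma$.*

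PROOF. For $d=0$, take $E_n=a^{n+1}$ and $w_n=a^nb$.

Suppose that the family for $d$ is given, and let $\alpha=\omega^{\omega^d}$. The new indices are the tuples $(N;\gamma_1,\dots,\gamma_{N-1})$, where $N\in\{3,9,27,\dots\}$ and all $\gamma_i<\alpha$. Order them first by $N$ and then lexicographically. The order type is $\sum_N\alpha^{N-1}=\alpha^\omega=\omega^{\omega^{d+1}}$. For such a tuple, put
$$P_i=ba\,w_{\gamma_1}\cdots w_{\gamma_{i-1}}E_{\gamma_i}\quad(i<N),\qquad P_N=a,$$
$$E=\langle P_1,\dots,P_N\rangle,\qquad w=a^N\,ba\,w_{\gamma_1}\cdots w_{\gamma_{N-1}}\,a^Nbb.$$

The string $w$ is incomparable with $a^Nbb$ and with $a^{N+1}$. By the induction hypothesis, it is also incomparable with all members of $a^NP_i$ for $i<N$. So (i) follows from Lemma 10.

For (ii), let primes refer to a smaller tuple. Suppose first that $N'<N$, so that $N\ge2N'+1$. Every string in $E\cup\{w\}$ begins with $a^N$ and ends with $a^Nbb$. It therefore belongs to $a^{N'+1}Ia^{N'}bb\subseteq E'$.

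Now suppose that $N'=N$, and let $j$ be the first place where the tuples differ. Then $P_i=P'_i$ for $i<j$ and for $i=N$. By the induction hypothesis, $P'_jI$ includes $P_i$ for $j\le i<N$, and contains $ba\,w_{\gamma_1}\cdots w_{\gamma_{N-1}}$. Lemma 10 gives $E\cup\{w\}\subseteq E'$. ■

Let $L_\gamma=aab\{a,b\}E_\gamma W$. If $\delta<\gamma$, Lemma 11 shows that $L_\gamma\subseteq L_\delta$ and that $aaba\,w_\gamma\,a\in L_\delta-L_\gamma$. Lemmas 9 and 1 complete the proof of Theorem 1(a).

### 4.4 The Lower Bound for $\mathcal C_k$

Let $\Sigma=\{a,b,c_1,\dots,c_q\}$, where $q\ge2$, and let $\ell=(k-1)|\Sigma|+1$. We construct a $k$-valued grammar $G(i,n)$ for each $1\le i\le q+1$ and each $n=(n_1,\dots,n_\ell)\in\mathbb N^\ell$. Order the indices by putting $(i',n')<(i,n)$ if $i'>i$, or if $i'=i$ and $n'$ is lexicographically less than $n$. The order type is $\omega^\ell\cdot(|\Sigma|-1)$.

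#### 4.4.1 The Grammars

Fix $(i,n)$. For $1\le l\le\ell$, put
$$\Delta_l(Y,Z)=Y^{n_1}Z\,\cdots\,Y^{n_{l-1}}Z\ \ Y^{n_l+1}Z\ \ Z^{\ell-l}.$$
This denotes a sequence of types when $Y,Z$ are types, and a product of languages when they are languages.

Let $T=t/t$. Let $X$ be a variable if $i\le q$, and let $X=t/(\Delta_1(T,t)\ t\ T)$ if $i=q+1$. Let $B=X/X$. For $1\le j\le\min(i,q)$, let $\Phi_j=\Delta_1(B,X)$ if $j=i$, and $\Phi_j=X^\ell$ if $j<i$. Define
$$N_j=\begin{cases}t/(\Phi_j\ t\ B^{j-2})&\text{if }2\le j\le\min(i,q),\\ \text{a new variable}&\text{if }i<j\le q,\end{cases}$$
$$N_1=B\backslash\bigl(t/(N_2\cdots N_q\ B\ X\ \Phi_1)\bigr).$$
The *basic entries* are $a\mapsto X$, $b\mapsto B$ and $c_j\mapsto N_j$.

Put $H=B\,N_1\cdots N_q\,B\,X$. For $2\le l\le\ell$, let
$$\Theta_l=\begin{cases}H\ \Delta_l(B,X)&\text{if }i=1,\\ N_i\ \Delta_l(B,X)\ H\ X^\ell\ B^{i-2}&\text{if }2\le i\le q,\\ X\ \Delta_l(T,t)\ H\ X^\ell\ T&\text{if }i=q+1.\end{cases}$$
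Allot the numbers $2,\dots,\ell$ to the symbols, $k-1$ to each, giving the largest $k-1$ to $a$. If $l$ is allotted to the symbol $c$, write $\Theta_l=\Gamma\,A\,\Gamma'$, where $A$ is the last occurrence within $H$ of the basic type of $c$. The sequence $\Gamma$ is non-empty. Add the *extra entry* $c\mapsto(\Gamma\backslash t)/\Gamma'$. The resulting grammar $G(i,n)$ is $k$-valued.

**Lemma 12** *We have $[X]=b^*a$, $[B]=\{b\}$ and $[N_j]=\{c_j\}$. If $i=q+1$, then $[T]=c_2(b^*a)^\ell$.*

PROOF. List the arguments of each assigned type with head subtype $t$, from $t$ outwards. The list of an extra entry begins with a backward argument. The other lists begin with forward arguments, as follows:

- for $N_1$, with $X$;
- for $N_j$, where $2\le j\le\min(i,q)$, with $j-2$ copies of $B$ and then $t$;
- for $X$ and $B$, when $i=q+1$, with $T$.

The types $t,T,X,B$ are distinct. Hence the type of a basic entry is a head subtype of the type of no other entry, except that $X$ is a head subtype of $B$. This also holds for the basic types headed by variables. The first three equations follow. Finally, $T$ is a head subtype only of $N_2$, and $\Phi_2=X^\ell$ when $i=q+1$. ■

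#### 4.4.2 Their Languages

Put
$$C=(b^*a)^\ell,\qquad R=c_2C,\qquad K=[H]=b\,c_1\cdots c_q\,b^+a,\qquad\eta=b\,c_1\cdots c_q\,ba.$$
For a language $\Lambda$, define
$$O_1(\Lambda)=KC,\qquad O_j(\Lambda)=c_j\,C\,\Lambda\,b^{j-2}\ \ (2\le j\le q),\qquad O_{q+1}(\Lambda)=b^*a\,\Lambda^\ell\,\Lambda\,R.$$
Let $K_l=\{\eta\}$ if $l$ is allotted to $a$, and let $K_l=K$ otherwise. Let $J_1=\Lambda$, and let $J_l=K_lC$ for $l\ge2$. Let $(Y,Z)=(\{b\},b^*a)$ if $i\le q$, and let $(Y,Z)=(R,\Lambda)$ if $i=q+1$. For $1\le l\le\ell$, put
$$Q_l^{i,n}(\Lambda)=\begin{cases}K_l\ \Delta_l(Y,Z)&\text{if }i=1,\\ c_i\ \Delta_l(Y,Z)\ J_l\ b^{i-2}&\text{if }2\le i\le q,\\ b^*a\ \Delta_l(Y,Z)\ J_l\ R&\text{if }i=q+1.\end{cases}$$

Reading off the entries with head subtype $t$ and using Lemma 12, we find that $L(i,n)=\mathrm L(G(i,n))$ is the least solution of
$$\Lambda=\bigcup_{j<i}O_j(\Lambda)\ \cup\ \bigcup_{l=1}^{\ell}Q_l^{i,n}(\Lambda).\tag{3}$$
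The basic entries supply the $O_j$ and $Q_1^{i,n}$, and the extra entries supply the other $Q_l^{i,n}$.

Suppose that $\Lambda$ includes $O_j(\Lambda)$ for all $j<i$. Then $KC\subseteq\Lambda$ if $i\ge2$. Also $YZ\subseteq Z$: for $i=q+1$ this is the inclusion $O_2(\Lambda)\subseteq\Lambda$, which is available because $q\ge2$. It follows that the $K_l$ are non-increasing in $l$, that so are the $J_l$ when $i\ge2$, and that
$$Q_l^{i,n}(\Lambda)\subseteq O_i(\Lambda).\tag{4}$$

**Lemma 13** *The language $\Lambda=L(i,n)$ is prefix-free.*

PROOF. By (3) and (4), $\Lambda\subseteq\bigcup_jO_j(\Lambda)$. Members of $O_1(\Lambda)$ begin with $bc_1$, those of $O_j(\Lambda)$ with $c_j$ for $2\le j\le q$, and those of $O_{q+1}(\Lambda)$ with a string in $b^*a$. So two comparable members $u,u'$ of $\Lambda$ lie in the same $O_j(\Lambda)$.

Compare their factorizations from left to right. Each factor other than $\Lambda$ is a prefix-free language. Comparable pieces from a factor $\Lambda$ are equal by induction on $|u|+|u'|$. Hence $u=u'$. ■

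**Lemma 14** *If $(i',n')<(i,n)$, then $L(i,n)\subset L(i',n')$.*

PROOF. Let $\Lambda'=L(i',n')$. It includes $O_j(\Lambda')$ for $j<i$. For the inclusion, it therefore suffices to show that it includes each $Q_l^{i,n}(\Lambda')$.

If $i'>i$, this follows from (4). Otherwise let $h$ be the first place where $n'$ and $n$ differ, so that $n'_h<n_h$. For $l<h$ we have $Q_l^{i,n}=Q_l^{i,n'}$. For $l\ge h$ we have $Q_l^{i,n}(\Lambda')\subseteq Q_h^{i,n'}(\Lambda')$, since $YZ\subseteq Z$ and the $K_l$ and $J_l$ that occur are non-increasing. This proves the inclusion.

To see that it is proper, let $s=\eta a^\ell$. Let $(y,z)=(b,a)$ if $i\le q$, and let $(y,z)=(c_2a^\ell,s)$ if $i=q+1$. Put $v=y^{n_1}z\cdots y^{n_\ell}z$, and
$$w=\begin{cases}\eta\,v&\text{if }i=1,\\ c_i\,v\,s\,b^{i-2}&\text{if }2\le i\le q,\\ a\,v\,s\,c_2a^\ell&\text{if }i=q+1.\end{cases}$$
If $i'>i$, then $w\in O_i(\Lambda')$. If $i'=i$, then $w\in Q_h^{i,n'}(\Lambda')$. In both cases $w\in\Lambda'$.

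Suppose that $w\in\Lambda=L(i,n)$. The initial symbols of $w$ exclude $O_j(\Lambda)$ for $j<i$, so $w\in Q_l^{i,n}(\Lambda)$ for some $l$. The language $\Delta_l(Y,Z)$ is a product of $\ell$ subsets of $Z$. The factor preceding it is prefix-free, and so is $Z$, by Lemma 13 when $i=q+1$. The $\ell$ corresponding pieces of $w$ must therefore be $y^{n_1}z,\dots,y^{n_\ell}z$. In particular $y^{n_l}z\in Y^{n_l+1}Z$. This is impossible, since $Y$ is prefix-free and no member of $Y$ is a prefix of $z$. ■

The languages $L(i,n)$ are non-empty. Lemmas 14 and 1 complete the proof of Theorem 1(b), and with it the proof of the Main Theorem.

## 5 Discussions

### 5.1 Both Bounds Are Needed

**Proposition 15** *Neither the class of grammars of width $\le1$ nor the class of grammars of depth $\le1$ is identifiable, even by a non-computable learner.*

PROOF. Let $L_n=\{a^2,\dots,a^{n+1}\}$. The entries $a\mapsto x$ and $a\mapsto t/(x^i)$, for $1\le i\le n$, generate $L_n$. The width is at most $1$, since $x$ occurs in every parse. The entries $a\mapsto x_i$ and $a\mapsto t/(x_i^{\,i})$, for $1\le i\le n$, also generate $L_n$. Here the depth is at most $1$, since only $t$ can have more than one rule. The union of the $L_n$ is generated by $a\mapsto t/z$, $a\mapsto z/z$ and $a\mapsto z$, a grammar in $\mathcal D_{1,1}$.

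Gold's argument now applies to either class. Present all of $L_1$ and repeat its strings until the learner names $L_1$, then do the same for $L_2$, and so on. This produces a text for the union on which the learner does not converge. ■

### 5.2 Finite Elasticity

A class has *finite elasticity* (Wright 1989; Motoki, Shinohara, and Wright 1991) if there are no infinite sequences of strings $s_0,s_1,\dots$ and of languages $L_1,L_2,\dots$ in the class such that $\{s_0,\dots,s_{n-1}\}\subseteq L_n$ and $s_n\notin L_n$ for all $n\ge1$. The languages of $\mathcal D_{m,d}$ have this property. Otherwise, by Lemma 4, every $s_n$ would refute a candidate, and $\mu$ would decrease forever.

### 5.3 Scope of the Bounds

There is an easy way to admit unbounded ambiguity. Allow $f(n)$ types per symbol, where $n$ is the length of a shortest sentence and $f$ is computable and non-decreasing. The first datum then supplies a value of $k$, and Theorem 1(b) gives the mind change bound $\omega^\omega$. By Theorem 1(a), no such class covers the languages of $\mathcal D_{1,2}$ when $|\Sigma|\ge2$.

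We have not determined whether the bound in Theorem 1(b) is optimal for alphabets of two or three symbols. Our bounds concern revisions of the hypothesis, and we make no claim of efficient running time.

## Appendix: No Reduction to Shinohara's Theorem

Kanazawa (1993, Proposition 41) showed that every $k$-valued grammar has an equivalent context-free grammar with at most $2k|\Sigma|-1$ rules. Nothing of this kind holds for $\mathcal D_{1,1}$, even if context-sensitive rules are allowed. Here a context-sensitive rule is any rule whose right side is at least as long as its left side.

**Proposition 16** *Let $|\Sigma|\ge2$. For every $n$, some grammar in $\mathcal D_{1,1}$ has no equivalent context-sensitive grammar with at most $n$ rules.*

PROOF. For an $N$-element set $D=\{u_1,\dots,u_N\}\subseteq\{a,b\}^N$, put
$$L_D=aab\{a,b\}\,\langle ba\,u_1,\dots,ba\,u_N\rangle\,W.$$
By Lemma 9, a grammar in $\mathcal D_{1,1}$ generates $L_D$. By Lemma 10, for $u\in\{a,b\}^N$,
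$$aaba\;a^Nba\,u\,a^Nbb\;a\in L_D\iff u\in D.$$
So the languages $L_D$ have at least $\binom{2^N}{N}\ge2^{N^2-N\log_2N}$ different intersections with $\Sigma^{3N+9}$.

A context-sensitive derivation of a string of length $3N+9$ uses only rules whose sides have at most that length. For fixed $n$, a set of at most $n$ such rules contains $O(N)$ occurrences of symbols. Up to renaming the nonterminals other than the start symbol, there are $2^{O(N\log N)}$ such sets. For large $N$ this is too few. ■

## References

van Benthem, J., 1986, *Essays in Logical Semantics*, Reidel, Dordrecht.

Besombes, J. and J.-Y. Marion, 2008, Learning discrete categorial grammars from structures, *RAIRO Theoretical Informatics and Applications* **42**, 165–182.

de Brecht, M. and A. Yamamoto, 2006, Mind change complexity of inferring unbounded unions of pattern languages from positive data, in *Algorithmic Learning Theory (ALT 2006)*, Springer.

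Costa Florêncio, C. and H. Fernau, 2012, On families of categorial grammars of bounded value, their learnability and related complexity questions, *Theoretical Computer Science* **452**, 21–38.

Freivalds, R. and C. H. Smith, 1993, On the role of procrastination in machine learning, *Information and Computation* **107**, 237–271.

Gold, E. M., 1967, Language identification in the limit, *Information and Control* **10**, 447–474.

Jain, S. and A. Sharma, 1997, Elementary formal systems, intrinsic complexity, and procrastination, *Information and Computation* **132**, 65–84.

Kanazawa, M., 1993, *Identification in the Limit of Categorial Grammars*, Report CS-R9351, CWI, Amsterdam.

Kanazawa, M., 1996, Identification in the limit of categorial grammars, *Journal of Logic, Language and Information* **5**, 115–155.

Kanazawa, M., 1998, *Learnable Classes of Categorial Grammars*, CSLI Publications, Stanford.

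Luo, W. and O. Schulte, 2006, Mind change efficient learning, *Information and Computation* **204**, 989–1011.

Moreau, E., 2005, Learnable classes of general combinatory grammars, in *Logical Aspects of Computational Linguistics (LACL 2005)*, pp. 189–204, Springer.

Motoki, T., T. Shinohara, and K. Wright, 1991, The correct definition of finite elasticity: Corrigendum to identification of unions, in *The Fourth Annual Workshop on Computational Learning Theory*, p. 375, Morgan Kaufmann.

Parikh, R. J., 1966, On context-free languages, *Journal of the ACM* **13**, 570–581.

Seginer, Y., 2002, Fast learning from strings of 2-letter rigid grammars, in *Grammatical Inference: Algorithms and Applications (ICGI 2002)*, Springer.

Shinohara, T., 1990, Inductive inference from positive data is powerful, in *The 1990 Workshop on Computational Learning Theory*, pp. 97–110, Morgan Kaufmann.

Shinohara, T. and H. Arimura, 2000, Inductive inference of unbounded unions of pattern languages from positive data, *Theoretical Computer Science* **241**, 191–209.

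Wright, K., 1989, Identification of unions of languages drawn from an identifiable class, in *The 1989 Workshop on Computational Learning Theory*, pp. 328–333, Morgan Kaufmann.

Yokomori, T., 1991, Polynomial-time learning of very simple grammars from positive data, in *The Fourth Annual Workshop on Computational Learning Theory*, Morgan Kaufmann.
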